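# Probabilistically Constrained Programming with Variable Risk: A Short Proof of a Corrected Equivalence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lejeune and Shen state that a chance-constrained program with a random technology matrix and a variable reliability level is equivalent to a mixed-integer linear program (MILP) with one binary variable per cut point. As Luedtke showed for its fixed-reliability predecessor, the statement is false in general. We give a short, self-contained proof of a corrected version, for finite distributions, non-negative coefficients and bounded non-negative variables. The MILP is always an inner approximation. With large enough big-M constants, it is exact when the random variables within each row are comonotone. No weaker condition on the distribution and the zero pattern of the matrix guarantees exactness. The proof uses one counting identity and the monotonicity of the distribution function. Without comonotonicity, we show that, in fixed dimension and with a fixed number of rows, logarithmically many integer variables in the number of scenarios suffice to represent the feasible set. That many can be necessary even with two cut points.

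**Key words:** chance constraints, variable reliability, Boolean reformulation, comonotonicity, mixed-integer representability

## 1 Introduction

This paper concerns the multi-objective probabilistically constrained problem of Lejeune and Shen [11]:

$$\textbf{MOPCP}:\qquad \max\ \{\,q^{\mathsf T}x+ap\ :\ x\in X,\ \ \underline p\le p\le R(x)\,\},\qquad R(x)=\mathbb P\big(T(\xi)x\le d\big).$$

Here $X=\{x\in\mathbb R^m: Ax\ge b,\ 0\le x\le u\}$, $a>0$ and $0<\underline p\le1$. The random vector $\xi$ has a support $\Omega\subset\mathbb R^m$ of $N$ points, called scenarios. For $w\in\mathbb R^m$, the $r\times m$ matrix $T(w)$ has entries $t_{ij}w_j$, with $t_{ij}\ge0$. In [11] the system also contains, for each $j$, a row bounding $\xi_jx_j$ alone. Our proofs do not need these rows, and our counterexamples remain valid with them.

For random right-hand sides, a chance constraint can be described by the points at which the distribution function reaches the required level. This is the theory of $p$-efficient points of Prékopa [16] and Dentcheva et al. [2]. Lejeune [9] encodes such points by Boolean vectors. Kogan and Lejeune [5] apply the encoding to random technology matrices, and later extensions include [10, 15]. Shen [18] and Elçi et al. [3] study variable reliability levels for individual chance constraints. Küçükyavuz and Jiang [7] survey the area.

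The main result of [11], its Theorem 4, asserts that MOPCP is equivalent to an MILP called EMP1. **That theorem cannot be proved at full strength, because it is false.** In Example 1 below, MOPCP has optimal value $3$ and EMP1 has optimal value at most $5/2$.

The underlying error is known. Luedtke [14] characterized the feasible region of the fixed-reliability formulations of [5] and gave a counterexample, and an erratum [6] followed. As we recall it, the journal version [12] of [11] claims equivalence only for random right-hand sides, and an inner approximation for random matrices. We do not claim those conclusions as new. We did not have the full texts of [6, 12, 14], so our comparison of proofs is with [11] only.

Our main contribution is a direct proof of what remains true. With large enough big-M constants, EMP1 is equivalent to an explicit restriction of MOPCP. It is equivalent to MOPCP itself under the following row-wise comonotonicity condition.

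> **(C)** For each row $i$, the vectors $(\omega_j)_{j:\,t_{ij}>0}$, $\omega\in\Omega$, are pairwise comparable in the componentwise order.

Condition (C) holds for every distribution if each row involves a single random variable. The argument in [11] passes through partially defined Boolean functions, threshold functions, tight minorants and a chain of fixed-reliability reformulations. Ours needs none of these: it consists of Lemmas 1 and 2 and the proof of Theorem 2. It also covers the three other formulations in [11], as well as random right-hand sides with any finite distribution.

Section 2 sets up the encoding. Sections 3 and 4 treat fixed and variable reliability, and Section 4 ends by showing that (C) is sharp. Section 5, which the main proof does not use, bounds the number of integer variables needed without (C). Section 6 concludes.

## 2 Boolean Modeling

### 2.1 Recombinations

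Let $F(w)=\mathbb P(\xi\le w)$. The *cut points* $c_{j1}<\dots<c_{jn_j}$ of $\xi_j$ are the values $c$ in its support with $\mathbb P(\xi_j\le c)\ge\underline p$. The *recombinations* are the points of the grid

$$G=\prod_{j=1}^m\{c_{j1},\dots,c_{jn_j}\}.$$

### 2.2 Binarization

Let $\Lambda$ be the set of binary vectors $\lambda=(\lambda_{jl})$ with $\sum_l\lambda_{jl}=1$ for every $j$. Setting $w(\lambda)_j=\sum_l c_{jl}\lambda_{jl}$ defines a bijection from $\Lambda$ to $G$. For $v\in G$, let $\beta^v_{jl}$ be $1$ if $v_j\ge c_{jl}$ and $0$ otherwise. All the covering constraints of [11] can be written with the affine functions

$$\delta_v(\lambda)=m-\sum_{j,l}\beta^v_{jl}\lambda_{jl}.$$

**Lemma 1.** *Let $\lambda\in\Lambda$, $w=w(\lambda)$ and $v\in G$. Then $\delta_v(\lambda)=|\{j:w_j>v_j\}|$. In particular, $\delta_v(\lambda)=0$ if $w\le v$, and $\delta_v(\lambda)\ge1$ if $F(v)<F(w)$.*

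*Proof.* The sum $\sum_l\beta^v_{jl}\lambda_{jl}$ is $1$ if $w_j\le v_j$ and $0$ otherwise, which gives the identity. Since $F$ is monotone, $F(v)<F(w)$ excludes $w\le v$. ∎

**Example 1.** Let $\xi$ equal $(1,2)$ or $(2,1)$, each with probability $1/2$. Take $X=[0,1]^2$, $\underline p=1/2$, the objective $x_1+x_2+p$, and the rows

$$\xi_1x_1+\xi_2x_2\le3,\qquad \xi_1x_1\le2,\qquad \xi_2x_2\le2 .$$

MOPCP has optimal value $3$, attained at $x=(1,1)$, $p=1$. The grid is $G=\{1,2\}^2$, with $F(1,1)=0$, $F(1,2)=F(2,1)=1/2$ and $F(2,2)=1$.

## 3 Reformulation with Fixed Reliability Level

The largest reliability that a single recombination certifies for $x$ is

$$B(x)=\max\{F(w): w\in G,\ T(w)x\le d\},$$

where the maximum of the empty set is $0$. The next lemma adapts the usual argument for $p$-efficient points [2, 16].

**Lemma 2.** *Let $x\ge0$. Then $B(x)\le R(x)$. Equality holds if (C) holds and $R(x)\ge\underline p$.*

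*Proof.* Since $t_{ij}x_j\ge0$, the inequalities $\xi\le w$ and $T(w)x\le d$ imply $T(\xi)x\le d$. Hence $B(x)\le R(x)$.

For the second claim, let $w$ be the componentwise maximum of the nonempty set $S(x)=\{\omega\in\Omega:T(\omega)x\le d\}$. Then $\mathbb P(\xi_j\le w_j)\ge F(w)\ge R(x)\ge\underline p$ for all $j$, so $w\in G$. By (C), for each row $i$ some $\omega\in S(x)$ agrees with $w$ in all coordinates $j$ with $t_{ij}>0$. Thus $T(w)x\le d$, and $B(x)\ge F(w)\ge R(x)$. ∎

For the fixed level $\underline p$, the system S1 of [11] is

$$\lambda\in\Lambda,\qquad T(w(\lambda))x\le d,\qquad \delta_v(\lambda)\ge1\quad\text{for all } v\in G \text{ with } F(v)<\underline p .$$

The following statement replaces Theorem 3 of [11]; compare [14].

**Theorem 1.** *For $x\ge0$, system S1 has a solution $\lambda$ if and only if $B(x)\ge\underline p$. This implies $R(x)\ge\underline p$, and the converse holds under (C).*

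*Proof.* Let $w=w(\lambda)$. By Lemma 1, the constraints on $\delta_v$ all hold if $F(w)\ge\underline p$, and otherwise the one with $v=w$ fails. The rest is Lemma 2. ∎

**Remark 1.** The converse already fails in the running example of [11], where $\underline p=0.6$. The point $x=(1.2,1.2)$ satisfies all rows in the scenarios $(2,2)$, $(2,4)$ and $(3,2)$, whose total probability is $0.6$. The minimal recombinations with $F\ge0.6$ are $(2,5)$, $(3,3)$ and $(5,2)$. Each violates the row $5w_1x_1+3w_2x_2\le27$.

## 4 Reformulations with Variable Reliability Level

Call two problems *equivalent* if the same vectors $x$ extend to feasible solutions and, for each such $x$, the best objective values agree. Define

$$\textbf{BOX}:\qquad \max\ \{\,q^{\mathsf T}x+ap\ :\ x\in X,\ \ \underline p\le p\le B(x)\,\}.$$

By Lemma 2, the feasible set of BOX is contained in that of MOPCP, and the two coincide under (C).

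### 4.1 Formulation I

Let $h_1<\dots<h_L$ be the values of $F$ on $G$ that are at least $\underline p$, and put $h_0=0$. For $s\ge1$, let $H_s=\{v\in G:F(v)=h_s\}$. Let $H_0$ consist of the componentwise maximal elements of $\{v\in G:F(v)<\underline p\}$. In this notation, the formulation in Theorem 4 of [11] is

$$\textbf{EMP1}:\qquad\max\ \ q^{\mathsf T}x+a\sum_{s=1}^L(h_s-h_{s-1})\alpha_s$$

over $x\in X$, $\lambda\in\Lambda$, $z\in\mathbb R^m$ and $\alpha\in[0,1]^L$ with $\alpha_1=1$, subject to

$$\sum_j t_{ij}z_j\le d_i\ \ \text{for all } i,\qquad |z_j-c_{jl}x_j|\le M_{jl}(1-\lambda_{jl})\ \ \text{for all } j,l,\tag{1}$$

$$\alpha_s\le\delta_v(\lambda)\qquad\text{for } 1\le s\le L,\ \ v\in H_0\cup\dots\cup H_{s-1}.\tag{2}$$

These are constraints (34)–(36) and (41) of [11]. We use constants satisfying

$$M_{jl}\ge u_j(c_{jn_j}-c_{j1}).\tag{3}$$

**Theorem 2.** *Under (3), EMP1 is equivalent to BOX. It is therefore an inner approximation of MOPCP, and it is equivalent to MOPCP if (C) also holds.*

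*Proof.* Fix $x\in X$ and $\lambda\in\Lambda$, and let $w=w(\lambda)$. The constraints in (1) with $\lambda_{jl}=1$ force $z_j=w_jx_j$. By (3), this value satisfies those with $\lambda_{jl}=0$. So (1) is solvable exactly when $T(w)x\le d$.

If $F(w)<\underline p$, then $w\le v$ for some $v\in H_0$. Lemma 1 gives $\delta_v(\lambda)=0$, and (2) contradicts $\alpha_1=1$.

Otherwise $w\in H_k$ for some $k\ge1$. For $s>k$, taking $v=w$ in (2) forces $\alpha_s=0$. For $s\le k$, every $v$ in (2) has $F(v)<F(w)$, so Lemma 1 allows $\alpha_s=1$. The best objective value thus telescopes to $q^{\mathsf T}x+ah_k=q^{\mathsf T}x+aF(w)$.

Maximizing over $w\in G$ gives BOX. Lemma 2 gives the remaining claims. ∎

**Remark 2.** Whatever the constants, (1) forces $z_j=w_jx_j$. Violating (3) can therefore only remove solutions, and EMP1 remains an inner approximation. The constants printed in Lemma 4 of [11] can be too small. In Example 1, with or without its first row, they all equal $0$, which forces $x=0$.

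**Example 1 (continued).** In BOX, the choice $w=(2,2)$ requires $x_1+x_2\le3/2$, and every other choice requires $p\le1/2$. So EMP1 has optimal value at most $5/2$ for any constants $M_{jl}$, while MOPCP has optimal value $3$. This disproves Theorem 4 of [11].

### 4.2 Formulation II and the SOS1 Formulations

The other three formulations of [11] keep $x\in X$, $\lambda\in\Lambda$ and (1).

- **EMP2** is EMP1 with (2) imposed only for $v\in H_{s-1}$, and with $\alpha_1\ge\dots\ge\alpha_L$ added.
- **EMP1-SOS1** replaces $\alpha$ by $\pi\ge0$ with $\sum_s\pi_s=1$, and maximizes $q^{\mathsf T}x+a\sum_sh_s\pi_s$. It requires $\pi_s\le\delta_v(\lambda)$ for $v\in H_0\cup\dots\cup H_{s-1}$.
- **EMP2-SOS1** has the same variables and objective as EMP1-SOS1. It requires $\pi_s+\dots+\pi_L\le\delta_v(\lambda)$ for $v\in H_{s-1}$.

**Theorem 3.** *Under (3), each of these formulations is equivalent to BOX, and hence to MOPCP if (C) holds.*

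*Proof.* Fix $x$, $\lambda$ and $w$ as before. If $F(w)<\underline p$, some $v\in H_0$ has $\delta_v(\lambda)=0$. This forces $\alpha_1=0$ or $\pi=0$, both of which are excluded.

Suppose $w\in H_k$ with $k\ge1$. The constraints for $v=w$, together with the ordering of $\alpha$ in EMP2, force $\alpha_s=0$ or $\pi_s=0$ for all $s>k$. So the reliability term is at most $ah_k$. This value is attained by $\alpha_1=\dots=\alpha_k=1$, or by $\pi_k=1$. Indeed, a constraint involving $\delta_v$ then has a nonzero left side only if $s\le k$, and in that case $\delta_v(\lambda)\ge1$. ∎

**Corollary 1** (random right-hand sides). *Let $X$ be any polyhedron, and replace $R(x)$ in MOPCP by $\mathbb P(\xi\le Wx)$, where $W$ is a real matrix and $\xi$ has any finite distribution. With (1) replaced by $w(\lambda)\le Wx$, all four formulations are equivalent to this problem.*

*Proof.* The condition $w\le Wx$ is preserved by decreasing $w$ and by taking componentwise maxima. So the proof of Lemma 2 applies with this condition in place of $T(w)x\le d$, and without (C). The treatment of $\alpha$ and $\pi$ is unchanged. ∎

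### 4.3 Sharpness of the Condition

**Theorem 4.** *Fix the distribution of $\xi$ and the set of pairs $(i,j)$ with $t_{ij}>0$. If (C) fails, the remaining data can be chosen so that MOPCP is feasible and all four formulations are infeasible.*

*Proof.* Choose a row $i$ and scenarios $\omega,\omega'$ that are incomparable on $I=\{j:t_{ij}>0\}$. Since $\omega-\omega'$ takes both signs on $I$, there are positive $t_{ij}$, $j\in I$, with $\sum_jt_{ij}\omega_j=\sum_jt_{ij}\omega'_j$. Let $d_i$ be this common value, and let $X=\{\mathbf 1\}$. In the other rows, set the nonzero coefficients to $1$ and take right-hand sides large enough for every scenario. Put $\underline p=R(\mathbf 1)>0$, so that MOPCP is feasible.

Suppose $T(w)\mathbf 1\le d$. Then $w$ cannot dominate both $\omega$ and $\omega'$, since row $i$ would exceed $d_i$. The scenarios below $w$ therefore form a proper subset of $S(\mathbf 1)$, and $F(w)<\underline p$. Thus BOX is infeasible. By Theorems 2 and 3 and Remark 2, so are the four formulations. ∎

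## 5 Number of Integer Variables in the General Case

One may ask whether a different MILP with one binary variable per cut point always represents the feasible decisions of MOPCP. It does not. The last step of the proof below is the midpoint argument of Lubin et al. [13].

**Theorem 5.** *For every $K\ge1$ there is an instance of MOPCP with $m=2$, $r=3$, $N=2K+2$ and two cut points in total that has the following property. Any MILP whose solutions project exactly onto its feasible vectors $x$ has at least $\log_2K$ integer variables.*

*Proof.* Take $X=[0,3/2]^2$ and the rows $\xi_1x_1+\xi_2x_2\le12$, $\xi_1x_1\le12$ and $\xi_2x_2\le12$. Put $\theta_k=3^{-k}$. Give probability $1/3$ to each of $(8,0)$ and $(0,8)$, and probability $1/(6K)$ to each of

$$(6,6)\pm(1-\theta_k,\,-1-\theta_k),\qquad k=1,\dots,K.$$

Let $\underline p=2/3+(K+1)/(6K)$. Since $\mathbb P(\xi_j<8)=2/3$, the only cut point of each $\xi_j$ is $8$.

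Consider $x(s)=(1+s,1-s)$ for $0\le s\le1/2$. The last two rows always hold, and the first holds for $(8,0)$ and $(0,8)$. For the $k$th pair of scenarios, the first row reads $12\pm2(s-\theta_k)\le12$. Both scenarios satisfy it if $s=\theta_k$, and exactly one does otherwise. So $x(s)$ is feasible if and only if $s\in\{\theta_1,\dots,\theta_K\}$.

Extend each $x(\theta_k)$ to a solution of the MILP. With fewer than $\log_2K$ integer variables, two of these solutions, say for $k<k'$, have integer variables that agree modulo $2$. Their midpoint is then a solution. But $(\theta_k+\theta_{k'})/2$ lies strictly between $\theta_k/3$ and $\theta_k$, a contradiction. ∎

The standard exact formulation has one binary variable per scenario [17]. The logarithmic encoding of disjunctions [4, 19] reduces this to the order in Theorem 5 when $m$ and $r$ are fixed. We write it with Hamming-distance inequalities of the kind used in [8].

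**Theorem 6.** *For every instance of MOPCP, the set of feasible pairs $(x,p)$ is the projection of a mixed-integer linear system with $\ell=\lceil m\log_2(rN+1)\rceil$ binary variables. Besides $x\in X$ and $p\ge\underline p$, the system has at most $2(rN+1)^{m+1}$ constraints.*

*Proof.* We first count the sets $S(x)$, $x\in\mathbb R^m$. Choose one point $x$ for each set. For small $\varepsilon>0$, replacing every $d_i$ by $d_i+\varepsilon$ changes the truth of no inequality at these points and leaves none tight. The points therefore lie in distinct regions cut out by at most $rN$ hyperplanes. Any $k$ hyperplanes cut $\mathbb R^m$ into at most $\sum_{i=0}^m\binom ki\le(k+1)^m$ regions [1]. So the sets can be listed, with repetitions, as $S_\sigma$, $\sigma\in\{0,1\}^\ell$.

For $y\in\{0,1\}^\ell$, let $\Delta_\sigma(y)=\sum_{i:\sigma_i=0}y_i+\sum_{i:\sigma_i=1}(1-y_i)$. This is $0$ if $y=\sigma$ and at least $1$ otherwise. Choose $M\ge0$ with $T(\omega)x\le d+M\mathbf 1$ for all $\omega\in\Omega$ and $0\le x\le u$. Impose $x\in X$, $p\ge\underline p$ and, for every $\sigma$,

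$$p\le\mathbb P(\xi\in S_\sigma)+\Delta_\sigma(y),\qquad T(\omega)x\le d+M\Delta_\sigma(y)\mathbf 1\quad(\omega\in S_\sigma).$$

The constraints with $\sigma=y$ give $p\le\mathbb P(\xi\in S_y)\le R(x)$. Conversely, if $(x,p)$ is feasible for MOPCP, any $y$ with $S_y=S(x)$ satisfies all the constraints. The number of displayed constraints is at most $2^\ell(rN+1)\le2(rN+1)^{m+1}$. ∎

## 6 Conclusions

The binary variables in the formulations of [11] select a grid point $w$, and the covering constraints cap the reliability at $F(w)$. With constants satisfying (3), this observation identifies all four formulations with BOX. They are exact under row-wise comonotonicity, and no weaker condition on the distribution and zero pattern guarantees this. For general instances, the number of cut points does not bound the number of integer variables needed to represent the feasible set. Theorem 6 gives an exact representation with few binary variables, but its size is exponential in $m$, and we make no claim about its computational performance.

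## References

[1] R. C. Buck. Partition of space. *American Mathematical Monthly*, 50:541–544, 1943.

[2] D. Dentcheva, A. Prékopa, and A. Ruszczyński. Concavity and efficient points of discrete distributions in probabilistic programming. *Mathematical Programming*, 89:55–77, 2000.

[3] Ö. Elçi, N. Noyan, and K. Bülbül. Chance-constrained stochastic programming under variable reliability levels with an application to humanitarian relief network design. *Computers & Operations Research*, 96:91–107, 2018.

[4] T. Ibaraki. Integer programming formulation of combinatorial optimization problems. *Discrete Mathematics*, 16:39–52, 1976.

[5] A. Kogan and M. A. Lejeune. Threshold Boolean form for joint probabilistic constraints with random technology matrix. *Mathematical Programming*, 147:391–427, 2014.

[6] A. Kogan, M. A. Lejeune, and J. Luedtke. Erratum to [5]. *Mathematical Programming*, 155:617–620, 2016.

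[7] S. Küçükyavuz and R. Jiang. Chance-constrained optimization under limited distributional information: A review of reformulations based on sampling and distributional robustness. arXiv:2101.08746.

[8] G. Laporte and F. V. Louveaux. The integer L-shaped method for stochastic integer programs with complete recourse. *Operations Research Letters*, 13:133–142, 1993.

[9] M. A. Lejeune. Pattern-based modeling and solution of probabilistically constrained optimization problems. *Operations Research*, 60:1356–1372, 2012.

[10] M. A. Lejeune and F. Margot. Solving chance-constrained optimization problems with stochastic quadratic inequalities. *Operations Research*, 64:939–957, 2016.

[11] M. A. Lejeune and S. Shen. Multi-objective probabilistically constrained programming with variable risk: New models and applications. Preprint.

[12] M. A. Lejeune and S. Shen. Multi-objective probabilistically constrained programs with variable risk: Models for multi-portfolio financial optimization. *European Journal of Operational Research*, 252:522–539, 2016.

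[13] M. Lubin, J. P. Vielma, and I. Zadik. Mixed-integer convex representability. arXiv:1706.05135.

[14] J. Luedtke. A counterexample to "Threshold Boolean form for joint probabilistic constraints with random technology matrix". *Optimization Online*, 2015. https://optimization-online.org/2015/01/4716/

[15] W. Ma, M. A. Lejeune, J. Su, and P. Dehghanian. Strategic deployment of mobile power sources for power system resilience: Chance-constrained optimization with decision-dependent probabilities. arXiv:2612.43250.

[16] A. Prékopa. *Stochastic Programming*. Kluwer Academic Publishers, 1995.

[17] A. Ruszczyński. Probabilistic programming with discrete distributions and precedence constrained knapsack polyhedra. *Mathematical Programming*, 93:195–215, 2002.

[18] S. Shen. Using integer programming for balancing return and risk in problems with individual chance constraints. *Computers & Operations Research*, 49:59–70, 2014.

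[19] J. P. Vielma and G. L. Nemhauser. Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Mathematical Programming*, 128:49–72, 2011.
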